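\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\title{\bf The relevation--convolution equation:\\ non-exponential solutions and an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an absolutely continuous lifetime $X$ whose distribution function $F$ is positive on $(0,\infty)$, we ask for which laws $G$ the relevation transform of $F$ and $G$ equals their convolution. We show that these laws are in one-to-one correspondence with the nonzero, nonnegative, locally integrable harmonic functions of the Markov chain obtained by iterating the inactivity time of $X$. The exponential laws correspond to the constants. Let $\tau$ be the reversed hazard rate of $X$. When $\log(x\tau(x))$ is a convex or concave function of $\log x$ near the origin, we prove that the equation characterizes the exponential distribution if and only if
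$$
\int_{0+}\frac{{\rm d}x}{x\log^3(2+x\tau(x))}=\infty ,
$$
and that otherwise it has an infinite-dimensional family of solutions. The characterization holds when $X$ is gamma, Weibull or lognormal, and it fails when $X$ is Fr\'echet, inverse Gaussian or Birnbaum--Saunders. Finally, for a continuous lifetime and any single $n\geq2$, the $n$th failure times under minimal repair and under renewal are shown to be equidistributed only in the exponential case.
\end{abstract}

\section{Introduction}
In this paper we study when a used spare is as good as a new one. A component with cumulative distribution function (CDF) $F$ is replaced at failure by a spare with CDF $G$. If the spare is new, the law of the second failure time is the convolution of $F$ and $G$. If the spare has the age of the failed component, that law is the relevation transform of Krakowski \cite{Kr}. The two laws agree when $G$ is exponential, and the problem is to decide whether the converse holds.

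Grosswald, Kotz and Johnson \cite{GKJ} proved the converse when the two laws agree for every $F$ and $G$ has a power series expansion. They conjectured that continuity of $G$ is enough. Westcott \cite{We} confirmed this, again letting $F$ vary. The hypotheses were further weakened by Lau and Prakasa Rao \cite{LP1}, \cite{LP2}, who worked with a single $F$, and by Chukova \emph{et al.}\ \cite{CDD}, who also treated geometric and almost-lack-of-memory laws. Belzunce \emph{et al.}\ \cite{BMMR} compared the two policies under ageing assumptions. For a fixed absolutely continuous $F$ that is positive on $(0,\infty)$, we know of no earlier non-exponential solution, and of no necessary and sufficient condition on $F$.

Our starting point is the paper of Di Crescenzo and Toomaj \cite{DT}. They recalled this characterization problem, constructed a decreasing sequence of random variables from the past lifetime, and considered the lifetimes for which $x\tau(x)$ decreases, where $\tau$ is the reversed hazard rate. We show that these themes are related. The problem is governed by the decreasing sequence obtained by iterating the inactivity time, which is the complement of the past lifetime. Moreover, if $\log(x\tau(x))$ is convex or concave in $\log x$ near the origin, the answer is given by an integral test on $x\tau(x)$, with no regularity assumption on $G$. The answer is often negative. For instance, if $F(x)={\rm e}^{-1/x}$, then relevation and convolution agree for a CDF $G$ that is infinitely differentiable on $(0,\infty)$ and has hazard rate
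$$
2+\sin\Big(2\pi\log_2\log\frac1x\Big)+o(1),\qquad x\downarrow0 .
$$

Some of the ideas have precedents. The comparison of two solutions at a first point of contact is classical in characterization theory; see Kakosyan \emph{et al.}\ \cite{KKM}. It settles the problem when $G(x)/x$ has a limit at the origin, and we claim no novelty for that case. Periodic oscillations of a decreasing Markov chain were related to boundary theory, in a different model, by Gr\"ubel and Hagemann \cite{GH}. Our test is similar in spirit to the variance criterion for the tail $\sigma$-field of a one-dimensional diffusion (see R\"osler \cite{Ro}), and its proof adapts the familiar energy method for Liouville theorems.

Section 2 introduces the equation, the inactivity chain and a comparison lemma. In Section 3 we reduce the nonlinear equation exactly to a linear one (Theorem \ref{th:lin}). Section 4 contains the integral test (Theorem \ref{th:test}) and the examples. In Section 5 we treat repeated minimal repairs of one component (Theorem \ref{th:iid}).

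\section{Background and preliminary lemmas}
In Sections 2--4, $X$ is an absolutely continuous nonnegative random variable with probability density function (PDF) $f$ and CDF $F$. We assume that $F(x)>0$ for all $x>0$, and we set $\tau=f/F$. The terms `increasing' and `decreasing' are meant in the weak sense, and $C$ denotes a finite constant whose value may change.

Let $G$ be a CDF on $[0,\infty)$ such that $\bar G=1-G$ is everywhere positive. The relevation transform is the survival function
$$
\bar F\#\bar G(x)=\bar F(x)+\bar G(x)\int_0^x\frac{f(t)}{\bar G(t)}\dd t .
$$
It coincides with the survival function of the convolution $F*G$ if and only if
\begin{equation}\label{rel}
\bar G(x)\int_0^x\frac{f(t)}{\bar G(t)}\dd t=\int_0^x\bar G(x-t)f(t)\dd t,\qquad x>0 .
\end{equation}

\begin{definition}
A CDF $G$ as above that satisfies \eqref{rel} is called a \emph{solution}. We say that $F$ is \emph{rigid} if every solution has the form $G(x)=1-{\rm e}^{-cx}$ with $c>0$.
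\end{definition}

Under $\Pb_x$, let $T$ be distributed as the past lifetime $[X\,|\,X\leq x]$, and let $Z=x-T$ be the inactivity time. We write
$$
Pu(x)=\E_x[u(Z)],\qquad Qu(x)=\E_x[u(T)].
$$

\begin{definition}
The \emph{inactivity chain} $\{Z_k,k\geq0\}$ is the Markov chain on $(0,\infty)$ with transition density $p(x,z)=f(x-z)/F(x)$, $0<z<x$. A Borel function $h:(0,\infty)\to[0,\infty]$ is \emph{harmonic} if $Ph=h$ and $H(x)=\int_0^xh(t)\dd t$ is finite for all $x$.
\end{definition}

Since $Ph$ is unaffected by changes on null sets, $H$ determines $h$. For $x\geq\eps>0$, let $\sigma=\min\{k:Z_k<\eps\}$. If $\delta>0$ satisfies $F(\delta)\leq F(\eps)/2$, then each step taken before time $\sigma$ exceeds $\delta$ with probability at least $1/2$. Hence $\E_x[\sigma]<\infty$, and $Z_k\downarrow0$ almost surely. The PDF of $Z_\sigma$ is
\begin{equation}\label{entr}
z\mapsto\E_x\sum_{k<\sigma}p(Z_k,z),\qquad 0<z<\eps .
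\end{equation}

Let $U(x)=\int_0^xu(t)\dd t<\infty$, with $u\geq0$. The functions $PU$ and $QU$ tend to $0$ at the origin, and by differentiating $F\,PU$ and $F\,QU$ we find that, almost everywhere,
\begin{equation}\label{der}
(PU)'+\tau\,PU=Pu,\qquad (QU)'=\tau\,(U-QU).
\end{equation}
If $h$ is harmonic, it follows that $F(H-PH-QH)$ has zero derivative. Thus
\begin{equation}\label{cauchy}
H=PH+QH,\qquad (QH)'=\tau\,PH .
\end{equation}

\begin{lemma}\label{l:ac}
Every solution $G$ has a PDF $g$, and $\kappa g=Pg$ almost everywhere, where $\kappa=Q(1/\bar G)\geq1$.
\end{lemma}
\begin{proof}
Equation \eqref{rel} reads $\kappa\bar G=P\bar G$. Letting $x\downarrow0$, we get $G(0)=0$. The right-hand side of \eqref{rel} is the absolutely continuous function $F-F*G$. The integral $F\kappa$ on the left-hand side is positive and locally absolutely continuous. Hence $G$ is absolutely continuous, and differentiation of \eqref{rel} gives $f-gF\kappa=f-F\,Pg$.
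\end{proof}

Equation \eqref{rel} and the first identity in \eqref{cauchy} are, respectively, the cases $(\theta,U)=(1,G)$ and $(\theta,U)=(0,H)$ of
\begin{equation}\label{theta}
U(x)=\E_x[U(Z)]+\E_x\Big[U(T)\,\frac{1-\theta U(x)}{1-\theta U(T)}\Big],\qquad x>0 .
\end{equation}

\begin{lemma}\label{l:comp}
Let $\theta\in\{0,1\}$. Let $U_1$ and $U_2$ be continuous increasing functions satisfying \eqref{theta}, with $U_i(0)=0$, $U_i\not\equiv0$ and $\theta U_i<1$. Then both are positive on $(0,\infty)$. If $\limsup_{x\downarrow0}U_1(x)/U_2(x)\leq1$, then $U_1\leq U_2$.
\end{lemma}
\begin{proof}
Suppose that the largest zero $a$ of $U_i$ is positive. For $x>a$, \eqref{theta} gives $1\leq\Pb_x(Z>a)+\Pb_x(T>a)$. This is impossible, because both terms tend to $0$ as $x\downarrow a$.

Now suppose that $U_1(b)>U_2(b)$. Then $U_1/U_2$ attains its maximum $c>1$ over $(0,b]$ at a smallest point $x$. Since $t/(1-\theta t)$ increases in $t$, we obtain the contradiction
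$$
cU_2(x)=U_1(x)<c\,\E_x[U_2(Z)]+c\,\E_x\Big[U_2(T)\,\frac{1-c\theta U_2(x)}{1-c\theta U_2(T)}\Big]\leq cU_2(x).
$$
The last inequality holds because $U_2(T)\leq U_2(x)$, so that the fraction is decreasing in $c$.
\end{proof}

Comparison with the linear functions shows, in particular, that a harmonic function is constant as soon as $H(x)/x$ has a finite limit at the origin.

\section{Connection with harmonic functions}
The following theorem needs only the standing assumptions on $F$.

\begin{theorem}\label{th:lin}
The inequalities
\begin{equation}\label{sandwich}
\frac{H(x)}{1+H(x)}\leq G(x)\leq H(x),\qquad x>0,
\end{equation}
define a one-to-one correspondence between the solutions $G$ and the nonzero harmonic functions $h$. The constant $h\equiv c$ corresponds to $G(x)=1-{\rm e}^{-cx}$. Hence $F$ is rigid if and only if all harmonic functions are constant.

If $0<a\leq h\leq b<\infty$, then $G$ has a hazard rate $\lambda$ that is continuous on $(0,\infty)$, takes values in $[a,b]$, and satisfies $\lambda(x)=h(x)+O(x)$ as $x\downarrow0$.
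\end{theorem}
\begin{proof}
Since \eqref{sandwich} implies that $G/H\to1$ at the origin, Lemma \ref{l:comp} gives uniqueness in both directions. The pair $H(x)=cx$, $G(x)=1-{\rm e}^{-cx}$ satisfies \eqref{sandwich}. We turn to existence.

\emph{From $G$ to $h$.} Let $R=G/\bar G$. Dividing \eqref{theta}, with $\theta=1$, by $\bar G(x)$, we obtain $R\geq PR+QR$. Therefore, if $u\geq0$ has primitive $U\leq R$, then \eqref{der} yields
$$
\int_0^xPu=PU(x)+\int_0^x\tau\,PU\leq R(x)-QR(x)+\int_0^x\tau\,(R-QR)=R(x).
$$
By induction, $\int_0^xP^kg\leq R(x)$ for all $k$. By Lemma \ref{l:ac}, the sequence $P^kg$, $k\geq1$, increases. Its limit $h$ is thus harmonic and satisfies $G\leq H\leq R$, which is \eqref{sandwich}.

\emph{From $h$ to $G$.} Let $G_0=H/(1+H)$. Suppose that $G_n$ is increasing and absolutely continuous, with $0\leq G_n\leq H$ and $G_n<1$. Put $A_n=PG_n$, and define $G_{n+1}$ by
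\begin{equation}\label{iter}
-\log\bar G_{n+1}(x)=-\log(1-A_n(x))+\int_0^x\frac{\tau A_n}{1-A_n}=\int_0^x\frac{P(G_n')}{1-A_n}.
\end{equation}
The two expressions agree by \eqref{der}. They are finite because $\int_0^x\tau A_n\leq QH(x)$, by \eqref{cauchy}. The second expression shows that $G_{n+1}$ is increasing and absolutely continuous. The first shows that the map $G_n\mapsto G_{n+1}$ preserves order. Replacing $A_n$ by $PH$ in the first expression, we get, whenever $H(x)<1$,
$$
-\log\bar G_{n+1}(x)\leq\int_0^x\frac{h}{1-PH}\leq\int_0^x\frac h{1-H}=-\log(1-H(x)).
$$
Hence $G_{n+1}\leq H$ everywhere, and the iteration can be continued. Moreover, $A_0\geq PH/(1+H)$, so that \eqref{cauchy} gives
$$
-\log\bar G_1(x)\geq\log\frac{1+H(x)}{1+QH(x)}+\int_0^x\frac{(QH)'}{1+QH}=\log(1+H(x)).
$$
Thus $G_1\geq G_0$, and $G_n$ increases to an increasing function $G$ that satisfies \eqref{sandwich}.

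We claim that $\bar G>0$ everywhere. Choose $x_1>0$ with $H(x_1)<1$, and $\delta>0$ with $F(\delta)\leq F(x_1)/2$. Suppose that $\bar G(x)>0$ for some $x\geq x_1$, as is the case for $x=x_1$. Then $1-A_n(t)\geq\bar G(x)$ for $t\leq x$, whereas
$$
1-A_n(t)\geq\Pb_t(T>\delta)\,\bar G(x)\geq\bar G(x)/2,\qquad x\leq t\leq x+\delta .
$$
So \eqref{iter} is bounded in $n$ at the point $x+\delta$. Hence $\bar G(x+\delta)>0$, and the claim follows.

By monotone convergence, the first equality in \eqref{iter} holds for $G$ and $A=PG$. In particular, $G$ is continuous. The function $K(x)=F(x)\exp\int_0^x\tau A/(1-A)$ satisfies
$$
\bar GK=F(1-A),\qquad K'=\frac{\tau K}{1-A}=\frac f{\bar G},\qquad K(0+)=0,
$$
and these relations give \eqref{rel}. If $\bar G(\infty)$ were positive, letting $x\to\infty$ in \eqref{rel} would give $\E[1/\bar G(X)]=1$. This is impossible, since $H$, and hence $G$, is positive on $(0,\infty)$. Therefore $G$ is a solution.

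\emph{The hazard rate.} Let $a\leq h\leq b$. Then $g\leq h\leq b$ almost everywhere, so that $g=Pg/\kappa$ is a continuous version of the PDF. For $z\leq x$ we have $\kappa(z)-1=QR(z)\leq b\,\E_z[T]/\bar G(x)$. Consequently,
$$
0\leq h(x)-g(x)=\sum_{k\geq0}P^k\big((\kappa-1)g\big)(x)\leq\frac{b^2}{\bar G(x)}\sum_{k\geq0}\E_x[Z_k-Z_{k+1}]=\frac{b^2x}{\bar G(x)},
$$
and so $\lambda=g/\bar G=h+O(x)$. Finally, $\lambda=P(\lambda\bar G)/P\bar G$, which means that $\lambda(x)$ is an average of the values of $\lambda$ on $(0,x)$. For every $\eta>0$, the function $\lambda$ lies in $(a-\eta,b+\eta)$ near the origin, and it cannot leave this interval at a first point. This completes the proof.
\end{proof}

\begin{remark}
Let $Y$ have CDF $G$ and be independent of $X$. Then \eqref{rel} also states that the reversed relevation transform \cite{DT} of the CDFs of ${\rm e}^{-X}$ and ${\rm e}^{-Y}$ is the CDF of the product ${\rm e}^{-X}{\rm e}^{-Y}$. Our results thus have dual forms, in which the power distributions on $(0,1)$ replace the exponential ones.
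\end{remark}

\section{An integral test}
When $\tau$ is positive on some interval $(0,x_0]$, we put $y_0=-\log x_0$ and
$$
J(y)=\log\big({\rm e}^{-y}\tau({\rm e}^{-y})\big),\qquad y\geq y_0 .
$$
Thus $J$ increases if and only if $x\tau(x)$ decreases, which is the LBDRHR property of \cite{DT} near the origin. If $J$ is convex or concave, $J'$ denotes its right derivative. In this case $f=\tau F$ gives, almost everywhere,
\begin{equation}\label{logf}
x\,(\log f)'(x)={\rm e}^{J(y)}-1-J'(y),\qquad y=-\log x .
\end{equation}

\begin{theorem}\label{th:test}
Assume that, on some interval $(0,x_0]$, $\tau$ is positive and $\log(x\tau(x))$ is a convex or a concave function of $\log x$. Then $F$ is rigid if and only if
\begin{equation}\label{test}
\int_0^{x_0}\frac{{\rm d}x}{x\log^3(2+x\tau(x))}=\infty .
\end{equation}
If the integral converges, the bounded harmonic functions span an infinite-dimensional space. In that case, for all $0<a<b$, there are non-exponential solutions whose hazard rate is continuous on $(0,\infty)$ and takes values in $[a,b]$.
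\end{theorem}

The exponent $3$ has the following informal explanation. When $J$ is large, the chain $-\log Z_k$ advances by steps of length about $J$, with fluctuations of order $1$. Measured in units of one step, each fluctuation has variance of order $J^{-2}$, and there are about ${\rm d}y/J$ steps in an interval of length ${\rm d}y$. The chain forgets its initial phase when the total variance is infinite.

The proof is divided into three propositions.

\subsection{Densities of moderate variation}
\begin{proposition}\label{p:reg}
Suppose that $f$ is positive and finite on $(0,x_0]$ and that, for some constant $M$,
$$
\frac{f(x)}M\leq f(t)\leq Mf(x),\qquad\int_0^xsf(s)\dd s\leq Mx^2f(x),
$$
whenever $0<x\leq x_0$ and $x/2\leq t\leq x$. Then $F$ is rigid.
\end{proposition}
\begin{proof}
Let $h$ be harmonic, and let $a=\inf_{(0,x_0]}h$. Fix $x\leq x_0$ and $\eps<x/4$, and put $\chi(z)=\min\{1,(2-z/\eps)^+\}$. For $4\eps\leq z\leq x$ we have $P\chi(z)\leq\Pb_z(Z<2\eps)\leq2M\eps\tau(z)$. For $\eps\leq z<4\eps$ we have $P\chi(z)-\chi(z)\leq\E_z[T]/\eps\leq16M\eps\tau(z)$. Hence
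$$
1=\E_x[\chi(Z_\sigma)]-\chi(x)\leq16M\eps\,\E_x\sum_{k<\sigma}\tau(Z_k).
$$
If $k<\sigma$ and $z<\eps/2$, then $p(Z_k,z)\geq\tau(Z_k)/M$. So the PDF \eqref{entr} is at least $1/(16M^2\eps)$ on $(0,\eps/2)$. If $h(x)<\infty$, optional stopping of the nonnegative martingale $h(Z_k)-a$ gives
$$
0\leq\frac{H(\eps/2)}{\eps/2}-a\leq32M^2\,(h(x)-a).
$$
Let $\eps\downarrow0$, and then choose $x$ so that $h(x)$ is arbitrarily close to $a$. We obtain $H(\eps)/\eps\to a$, and so $h$ is constant by Lemma \ref{l:comp}.
\end{proof}

\subsection{The chain on the logarithmic scale}
Suppose that $J$ is continuous and increasing on $[y_0,\infty)$. For $y\geq y_0$ and $\xi>0$, define $\delta$, $\Delta$ and $\Psi$ by
$$
\int_y^{y+\delta}{\rm e}^{J(v)}\dd v=\xi,\qquad\Delta=J(y+\delta)-J(y),\qquad\Psi(y,\xi)=y-\log(1-{\rm e}^{-\delta}).
$$
Note that $\delta\leq\xi{\rm e}^{-J(y)}$ and that $\Psi(y,\xi)>y$.

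\begin{lemma}\label{l:log}
On $[y_0,\infty)$ the chain $S_k=-\log Z_k$ can be realized as $S_k=\Psi(S_{k-1},\xi_k)$, where the $\xi_k$ are independent standard exponential variables. Moreover,
\begin{gather}
0\leq\Psi(y,\xi)-y-J(y)+\log\xi\leq\delta+\Delta,\label{psi1}\\
|\Psi(y,\xi)-\Psi(y,1)|\leq|\log\xi|,\label{psi2}\\
\partial_y\Psi(y,\xi)=1+\frac{1-{\rm e}^{-\Delta}}{{\rm e}^\delta-1}.\label{psi3}
\end{gather}
\end{lemma}
\begin{proof}
With $x={\rm e}^{-y}$ and $z={\rm e}^{-\Psi(y,\xi)}$, the definition of $\delta$ becomes
$$
\xi=\int_{x-z}^x\tau(t)\dd t=-\log\Pb_x(Z>z).
$$
This proves the first statement. Since $\tau$ decreases, $z\tau(x)\leq\xi\leq z\tau(x-z)$, which is \eqref{psi1}. For the same reason $z$ is an increasing concave function of $\xi$ that vanishes at $0$, and \eqref{psi2} follows. Finally, $\partial_y\delta={\rm e}^{-\Delta}-1$, which gives \eqref{psi3}.
\end{proof}

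From now on $\xi$ is a standard exponential variable, and $\gamma=\E[-\log\xi]>0$ is Euler's constant. We write $\Pi V(y)=\E[V(\Psi(y,\xi))]$.

\subsection{The convergent case}
\begin{proposition}\label{p:conv}
Suppose that $\tau$ is positive and continuous near the origin, and that one of the following conditions holds:
\begin{itemize}
\item[(A)] $x^{1+c}\tau(x)$ is decreasing near the origin, for some $c>0$;
\item[(B)] $J$ is positive and concave for large $y$, and $\int^\infty J(y)^{-3}\dd y<\infty$.
\end{itemize}
Then the bounded harmonic functions span an infinite-dimensional space.
\end{proposition}
\begin{proof}
In both cases $J$ is eventually increasing and unbounded. Put $\phi(y)=\Psi(y,1)$ in case (A), and $\phi(y)=y+J(y)+\gamma$ in case (B). For large $s_0$, let $s_k=\phi^k(s_0)$, where $\phi^k$ is the $k$th iterate, and let $d_k=s_{k+1}-s_k\geq J(s_k)$.

We need a lower bound $b_k\geq1$ for the difference quotients of $\phi$ on $[s_k,s_{k+1}]$. In case (A) we have $\Delta\geq c\delta$, so that by \eqref{psi3} we may take $b_k=1+c/2$ when $s_0$ is large. In case (B) concavity allows us to take $b_k=d_{k+2}/d_{k+1}$. Put $B_k=b_0\cdots b_{k-1}$. In case (B) this equals $d_{k+1}/d_1$.

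Fix $N$, and divide $[s_0,s_1)$ into half-open intervals $I_1,\ldots,I_N$ of length $d_0/N$. Let $I=[\alpha,\beta)$ be one of them, and start $S_k$ at its midpoint. Define
$$
\nu=\inf\{k:S_k\notin\phi^k(I)\},\qquad\zeta_k=S_k-\phi(S_{k-1}),\qquad M_n=\sum_{k=1}^{n\wedge\nu}\frac{\zeta_k}{B_k}.
$$
For $1\leq n\leq\nu$ we have $S_n-\phi^n(\alpha)\geq b_{n-1}(S_{n-1}-\phi^{n-1}(\alpha))+\zeta_n$, and there is a similar bound at the other endpoint. By induction,
$$
\frac{S_n-\phi^n(\alpha)}{B_n}\geq\frac{d_0}{2N}+M_n,\qquad\frac{\phi^n(\beta)-S_n}{B_n}\geq\frac{d_0}{2N}-M_n,\qquad n\leq\nu .
$$
Therefore $\nu<\infty$ implies that $\sup_n|M_n|\geq d_0/(2N)$.

We now show that $\E[\sup_n|M_n|]=o(d_0)$ as $s_0\to\infty$. In case (A), \eqref{psi2} bounds this mean by the constant $\E|\log\xi|\sum_k(1+c/2)^{-k}$, while $d_0\to\infty$. In case (B), $J'$ is bounded for large $y$. Hence $J(s_{k+1})\leq CJ(s_k)$, $d_1\leq Cd_0$, and
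$$
\Sigma:=\sum_{k\geq0}J(s_k)^{-2}\leq C\int_{s_0}^\infty J(y)^{-3}\dd y\longrightarrow0 .
$$
By \eqref{psi1}, for $k\leq\nu$ we have $\zeta_k=(-\log\xi_k-\gamma)+r_k$ with $0\leq r_k\leq C\xi_k{\rm e}^{-J(s_{k-1})}$. The variables in parentheses are independent and centred, with a common finite variance. Doob's inequality thus gives $\E[\sup_n|M_n|]\leq Cd_1\Sigma^{1/2}+C\Sigma=o(d_0)$.

We can therefore fix $s_0$ so that $\Pb(\nu=\infty)\geq2/3$ for each of the $N$ intervals. The sets $\Theta_i=\bigcup_{k\geq0}\phi^k(I_i)$ are disjoint. By the Markov property, the functions
$$
h_i(x)=\Pb_x(-\log Z_k\in\Theta_i\ \text{for all large }k),\qquad x>0,
$$
are harmonic, and $\sum_ih_i\leq1$. If $-\log x_i$ is the midpoint of $I_i$, then $h_i(x_i)\geq2/3$. The matrix $(h_j(x_i))$ is thus strictly diagonally dominant, and $h_1,\ldots,h_N$ are linearly independent. Since $N$ is arbitrary, the result follows.
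\end{proof}

\subsection{The divergent case}
Since nothing is assumed about $G$ at the origin, we must exclude unbounded harmonic functions as well as bounded ones. The main tool is the next estimate.

\begin{lemma}\label{l:energy}
Let $J$ be concave on $[y_0,\infty)$, with $J\geq2$ and $0\leq J'\leq1$. If $V$ is a bounded nonnegative Borel function on $[y_0,\infty)$ and $\Pi V\leq V$, then
$$
\int_{y_0}^\infty\frac{V(y)-\Pi V(y)}{J(y)}\dd y<\infty .
$$
\end{lemma}
\begin{proof}
Put $m=(1+J')/J$, so that $1/J\leq m\leq1$. Since $0\leq\Delta\leq J'(y)\delta$, \eqref{psi3} gives $1\leq\partial_y\Psi\leq1+J'(y)$. On the event $\Omega_v=\{\Psi(y_0,\xi)\leq v\}$ there is thus a unique $y_v\in[y_0,v)$ with $\Psi(y_v,\xi)=v$. By \eqref{psi1}, $v-y_v\geq J(y_v)-\log\xi$. By concavity, $J(y_v)\leq J(v)-J'(v)(v-y_v)$. Together these give
$$
(1+J'(v))\,J(y_v)\leq J(v)+J'(v)\log\xi .
$$
As $v\to\infty$, $\E[\log\xi\,|\,\Omega_v]\to-\gamma<0$. So there is $v_0>y_0$ such that $\E[J(y_v)\,|\,\Omega_v]\leq1/m(v)$ for $v\geq v_0$. Jensen's inequality then yields $\E[{\bf1}_{\Omega_v}/J(y_v)]\geq m(v)\Pb(\Omega_v)$. For $b>v_0$, we substitute $v=\Psi(y,\xi)$ and use $\Psi(b,\xi)>b$ to obtain
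$$
\int_{y_0}^bm\,\Pi V\dd y\geq\E\int_{y_0}^b\frac{V(\Psi(y,\xi))}{J(y)}\,\partial_y\Psi(y,\xi)\dd y\geq\int_{v_0}^bm(v)V(v)\Pb(\Omega_v)\dd v .
$$
It follows that
$$
\int_{y_0}^bm\,(V-\Pi V)\dd y\leq\Big(v_0-y_0+\int_{v_0}^\infty\Pb(\Psi(y_0,\xi)>v)\dd v\Big)\sup V .
$$
The right-hand side does not depend on $b$, and it is finite by \eqref{psi2}.
\end{proof}

\begin{proposition}\label{p:div}
Suppose that $J$ is concave for large $y$, that $J(y)\to\infty$, and that $\int^\infty J(y)^{-3}\dd y=\infty$. Then $F$ is rigid.
\end{proposition}
\begin{proof}
The assumptions imply that $J'\downarrow0$. We may thus choose $y_0=-\log x_0$ so that Lemma \ref{l:energy} applies. Let $h$ be harmonic, and put $u(y)=h({\rm e}^{-y})$. By Lemma \ref{l:comp}, it suffices to show that $h$ is constant on $(0,x_0]$.

\emph{Step 1: local estimates.} On $(0,x_0]$ the function $\tau$ decreases, $x^2\tau(x)$ increases, and $1/\tau(x)<x/2$. By \eqref{logf}, $(\log f)'$ is positive and decreasing there, so that $f$ is increasing and log-concave. Since $p(x,z)=\tau(x-z)\exp(-\int_{x-z}^x\tau)$, and $\tau\leq4\tau(x)$ on $[x/2,x]$, we get
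\begin{equation}\label{kernel}
{\rm e}^{-4}\tau(x)\,{\bf1}_{\{z<1/\tau(x)\}}\leq p(x,z)\leq\tau(x).
\end{equation}
Consequently,
\begin{equation}\label{hH}
{\rm e}^{-4}\tau(x)\,H(1/\tau(x))\leq h(x)\leq\tau(x)H(x).
\end{equation}
By log-concavity, $h(x)/\tau(x)=\int_0^xh(z)f(x-z)/f(x)\dd z$ increases in $x$. Therefore
\begin{equation}\label{harnack}
u(y+t)\leq{\rm e}^{2t}u(y),\qquad y\geq y_0,\ t\geq0 .
\end{equation}

\emph{Step 2: oscillations persist.} Let $\eps\leq x\leq x_0$. For $t\in[\eps,x_0]$ we have $1/\tau(\eps)\leq\min\{\eps,1/\tau(t)\}$. Hence \eqref{kernel} gives $\Pb_t(Z<\eps)\geq{\rm e}^{-4}\tau(t)/\tau(\eps)$, and so $p(t,z)\leq{\rm e}^4\tau(\eps)\Pb_t(Z<\eps)$. By \eqref{entr}, the PDF of $Z_\sigma$ is at most ${\rm e}^4\tau(\eps)$.

Put $\eps_1=1/\tau(\eps)$, $\eps_2=1/\tau(\eps_1)$ and $q=\eps_2/\eps_1$. Then $q\to0$ as $\eps\downarrow0$, because $J\to\infty$. Using \eqref{hH} at $\eps_1$, we find that
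$$
\Pb_x(Z_\sigma<\eps_2)\leq{\rm e}^4q,\qquad\E_x[h(Z_\sigma);Z_\sigma<\eps_2]\leq{\rm e}^4H(\eps_2)/\eps_1\leq{\rm e}^8q\,h(\eps_1).
$$
Moreover, $h$ is bounded on $[\eps,x]$ by \eqref{hH}, and so $h(x)=\E_x[h(Z_\sigma)]$. Hence
\begin{equation}\label{window}
(1-{\rm e}^4q)\inf_{[\eps_2,\eps]}h\leq h(x)\leq(1+{\rm e}^8q)\sup_{[\eps_2,\eps]}h .
\end{equation}

Suppose now that $h$ is not constant on $(0,x_0]$. Choose $0<a_1<a_2$ strictly between two of its values there, and define $y_{k+1}=y_k+J(y_k)$ for $k\geq0$. We apply \eqref{window} with $\eps={\rm e}^{-y_k}$, for which $\eps_2={\rm e}^{-y_{k+2}}$. For all large $k$ we obtain points $v',v''\in[y_k,y_{k+2}]$ with $u(v')<a_1$ and $u(v'')>a_2$.

Fix $\eta\in(0,1/2)$ such that $L:={\rm e}^{-2\eta}a_2>{\rm e}^{2\eta}a_1$. Put $w=(L-u)^+$ and $\beta=L-{\rm e}^{2\eta}a_1>0$. By \eqref{harnack},
\begin{equation}\label{gap}
w\geq\beta\ \text{ on }[v',v'+\eta],\qquad w=0\ \text{ on }[v''-\eta,v''].
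\end{equation}

\emph{Step 3: the energy of the oscillations.} We have $0\leq w\leq L$ and, by Jensen's inequality, $\Pi w\geq w$. Let
$$
D(y)=\E\big[(w(\Psi(y,\xi))-w(y))^2\big],\qquad V=L^2-w^2 .
$$
Then $V-\Pi V=D+2w(\Pi w-w)\geq D$, and Lemma \ref{l:energy} gives
\begin{equation}\label{finite}
\int_{y_0}^\infty\frac{D(y)}{J(y)}\dd y<\infty .
\end{equation}
If $y,y'\geq y_0$ and $|y-y'|\leq1$, then $\tau({\rm e}^{-y})$ and $\tau({\rm e}^{-y'})$ differ by a factor of at most ${\rm e}^2$. By \eqref{kernel}, the transition laws from $y$ and from $y'$ have a common part of mass at least ${\rm e}^{-6}$. Integration over this common part gives
\begin{equation}\label{overlap}
(w(y)-w(y'))^2\leq2{\rm e}^6\,(D(y)+D(y')).
\end{equation}

Join $t_0=v'$ to $t_n=v''-\eta$ by $n=\lceil|v''-\eta-v'|\rceil$ equal steps, and call the successive points $t_j$. Since $J(y_{k+1})\leq2J(y_k)$, we have $n\leq4J(y_k)$. The intervals $[t_j,t_j+\eta]$ lie in $[y_{k-1},y_{k+3}]$. They are disjoint: this follows from \eqref{gap} if $n=1$, and from $\eta<1/2$ if $n\geq2$. For $0\leq t\leq\eta$, \eqref{gap}, \eqref{overlap} and the Cauchy--Schwarz inequality give
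$$
\beta^2\leq n\sum_{j=0}^{n-1}\big(w(t_{j+1}+t)-w(t_j+t)\big)^2\leq16{\rm e}^6J(y_k)\sum_{j=0}^nD(t_j+t).
$$
We integrate over $t$, and use the bound $J\leq8J(y_k)$ on $[y_{k-1},y_{k+3}]$. For some $c>0$ and all large $k$, we obtain
$$
\int_{y_{k-1}}^{y_{k+3}}\frac{D(y)}{J(y)}\dd y\geq\frac c{J(y_k)^2}\geq c\int_{y_k}^{y_{k+1}}\frac{{\rm d}y}{J(y)^3}.
$$
Summation over $k$ contradicts \eqref{finite}. Hence $h$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
The integral in \eqref{test} equals $\int_{y_0}^\infty\log^{-3}(2+{\rm e}^{J(y)})\dd y$. Since $F(0)=0$, we have $\int^\infty{\rm e}^{J(y)}\dd y=\infty$. So the limit of the monotone function $J'$ at infinity belongs to $[0,\infty]$.

If this limit is positive, then the integral converges and condition (A) of Proposition \ref{p:conv} holds.

If the limit is $0$ and $J$ is bounded above, then the integral diverges. By \eqref{logf}, $-3/2\leq x(\log f)'(x)\leq C$ near the origin. This implies both hypotheses of Proposition \ref{p:reg}, and so $F$ is rigid.

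In the remaining case $J'\to0$ and $J$ is not bounded above. Then $J$ is concave and increases to infinity, and the integral converges if and only if $\int^\infty J^{-3}$ does. According to whether it converges or diverges, Proposition \ref{p:conv}(B) or Proposition \ref{p:div} applies.

Finally, whenever Proposition \ref{p:conv} applies there is a nonconstant harmonic function $h$ with values in $[0,1]$. We then apply Theorem \ref{th:lin} to $a+(b-a)h$.
\end{proof}

\begin{remark}
We do not claim that \eqref{test} remains the right condition without the convexity or concavity assumption. For a general $F$ the criterion is that of Theorem \ref{th:lin}. Propositions \ref{p:reg} and \ref{p:conv}(A) do not use that assumption.
\end{remark}

\subsection{Examples}
\begin{example}
If $f(x)\sim cx^{\alpha-1}$ as $x\downarrow0$, with $c,\alpha>0$, then $F$ is rigid by Proposition \ref{p:reg}. This covers the gamma, Weibull, beta and log-logistic distributions. For the lognormal distribution with parameters $\mu$ and $s^2$,
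$$
{\rm e}^{-J(y)}=s\int_0^\infty\exp\Big(-\frac{(y+\mu)t}s-\frac{t^2}2\Big)\dd t .
$$
This function is log-convex, and $J(y)\sim\log y$. So the lognormal distribution is rigid by Theorem \ref{th:test}.
\end{example}

\begin{example}
Let $f(x)=x^\beta{\rm e}^{-a/x}k(x)$ on $(0,1]$, where $a>0$, $\beta\in\mathbb R$, and $k$ is positive and continuously differentiable on $[0,1]$. Then
$$
\frac1{x^2\tau(x)}=\int_0^\infty(1+xt)^{-\beta-2}\,{\rm e}^{-at}\,\frac{k(x/(1+xt))}{k(x)}\dd t
$$
is also positive and continuously differentiable on $[0,1]$. Hence $x^{3/2}\tau(x)$ decreases near the origin, and $F$ is not rigid by Proposition \ref{p:conv}(A). This covers the inverse Gaussian, Birnbaum--Saunders, inverse gamma and L\'evy distributions.
\end{example}

\begin{example}
For $\beta>0$, let $F(x)=\exp\{1-\exp(\log^\beta(1/x))\}$, $0<x\leq1$. Then $J(y)=y^\beta+(\beta-1)\log y+\log\beta$, which is eventually convex or concave. By Theorem \ref{th:test}, $F$ is rigid if and only if $\beta\leq1/3$.
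\end{example}

\begin{example}
Let $F(x)=\exp(-ax^{-\alpha})$, with $a,\alpha>0$, be the Fr\'echet CDF considered in \cite[Example 1]{DT}. Here $J(y)=\alpha y+\log(a\alpha)$. By \eqref{psi1}, whenever $S_{k-1}\geq0$,
$$
|S_k-(1+\alpha)S_{k-1}|\leq C(1+\xi_k+|\log\xi_k|).
$$
Hence $W=\lim_k(1+\alpha)^{-k}S_k\geq0$ exists almost surely, and $\E_x|W-\log(1/x)|\leq C$ for $x\leq1$.

Let $\rho$ be any continuous positive function of period $\log(1+\alpha)$, and set $\rho(-\infty)=\rho(0)$. Shifting the chain by one step multiplies $W$ by $1+\alpha$. Thus $h(x)=\E_x[\rho(\log W)]$ is harmonic. By Theorem \ref{th:lin} and the uniform continuity of $\rho$, there is a solution with hazard rate
$$
\lambda(x)=\rho\Big(\log\log\frac1x\Big)+o(1),\qquad x\downarrow0 .
$$
Since $f$, extended by $0$, is infinitely differentiable on $\mathbb R$, so is the right-hand side of \eqref{rel}. By induction, $G$ is infinitely differentiable on $(0,\infty)$. So for an arbitrary fixed $F$, exponentiality does not follow from continuity of $G$, nor even from a smooth hazard rate that is uniformly close to a constant.
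\end{example}

\section{Sequence of minimal repairs}
In view of these examples, it is natural to ask what happens when the component and all its spares have the same unknown law. In this section $F$ is any continuous CDF with $F(0)=0$. The $n$th failure time under minimal repair is given by the $n$-fold relevation transform, and it is distributed as the $n$th upper record value. Its CDF is $\psi_n(F(x))$, where
$$
\psi_n(u)=\int_0^u\frac{(-\log(1-v))^{n-1}}{(n-1)!}\dd v\geq\frac{u^n}{n!},\qquad 0\leq u\leq1 .
$$
The case $n=2$ of the next theorem is the known statement recalled in \cite[Section 2]{DT}. We prove it for every $n$, with no ageing or smoothness assumption.

We use the Wiener--Pitt theorem (see \cite[Section 4.8]{BGT}) in the following form. Let $k\in L^1(\mathbb R)$ have a Fourier transform without zeros. Let $\varphi$ be bounded and measurable, with
$$
\lim_{\eta\downarrow0}\,\limsup_{y\to\infty}\,\sup_{0\leq s\leq\eta}\,(\varphi(y+s)-\varphi(y))\leq0 .
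$$
If $k*\varphi(y)\to c\int k$ as $y\to\infty$, then $\varphi(y)\to c$.

\begin{theorem}\label{th:iid}
Let $F$ be a continuous CDF with $F(0)=0$, and let $n\geq2$ be fixed. Then $F^{*n}=\psi_n\circ F$ if and only if $F$ is exponential.
\end{theorem}
\begin{proof}
For an exponential $F$ both sides are the same Erlang CDF. Conversely, assume the identity. Put $\ell(x)=F(x)/x$. We first prove that $\ell$ has a limit in $(0,\infty]$ at the origin.

For $k\geq2$, let $\Gamma_k$ be a standard gamma variable of shape $k$, and let $v_k(t)=\E[\ell(t\Gamma_k)]$. Then $tv_2(t)=\E[F(t\xi)]$ is the Laplace--Stieltjes transform of $F$ at $1/t$. Hence
\begin{equation}\label{jensen}
(tv_2(t))^n=\E[F^{*n}(t\xi)]\geq\frac{\E[F(t\xi)^n]}{n!}=t^n\,\E[\ell(t\Gamma_{n+1})^n]\geq(tv_{n+1}(t))^n .
\end{equation}
Differentiating the gamma density with respect to its scale, we get $tv_k'=k(v_{k+1}-v_k)$. The positive function $\Phi=\sum_{k=2}^nv_k/k$ thus satisfies $t\Phi'=v_{n+1}-v_2\leq0$. So $\Phi(0+)\in(0,\infty]$ exists.

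Suppose that $\Phi(0+)=\infty$. The PDF of each $\Gamma_k$ is at most a constant times that of $2\Gamma_2$, and so $v_2(t)\to\infty$ as $t\downarrow0$. By H\"older's inequality and \eqref{jensen}, for $L>0$,
$$
tv_2(t)\leq F(Lt)+\E[F(t\xi);\xi>L]\leq F(Lt)+(n!)^{1/n}{\rm e}^{-L/2}\,tv_2(t).
$$
For a large fixed $L$ this gives $F(Lt)\geq tv_2(t)/2$. Hence $\ell(0+)=\infty$.

Suppose that $\Phi(0+)<\infty$. Since $tv_2(t)\geq F(t)/{\rm e}$, the function $\varphi(y)=\ell({\rm e}^{-y})$ is bounded. Since $F$ increases, $\varphi(y+s)\leq{\rm e}^s\varphi(y)$ for $s\geq0$. Moreover, $\Phi({\rm e}^{-y})$ is the convolution of $\varphi$ with a positive integrable kernel, whose Fourier transform at $\omega\neq0$ is
$$
\sum_{k=2}^n\frac{\E[\Gamma_k^{{\rm i}\omega}]}k=\frac{\Gamma(2+{\rm i}\omega)}{{\rm i}\omega}\bigg\{\prod_{k=2}^n\Big(1+\frac{{\rm i}\omega}k\Big)-1\bigg\}.
$$
The product has modulus greater than $1$, so the transform has no zeros. By the Wiener--Pitt theorem, $\ell(0+)$ exists and is finite and positive.

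Let $c=\ell(0+)$ and $F_b(x)=1-{\rm e}^{-bx}$. If $0<b<c$, then $F>F_b$ on some interval $(0,\eps)$. At a first point $x>0$ where $F(x)=F_b(x)$, we would have
$$
\psi_n(F(x))=F^{*n}(x)\geq F*F_b^{*(n-1)}(x)>F_b^{*n}(x)=\psi_n(F_b(x)),
$$
which is absurd. Hence $F\geq F_b$ for all $b\in(0,c)$. Since $F$ is continuous at $0$, this forces $c<\infty$. In the same way $F\leq F_b$ for all $b>c$, and so $F=F_c$.
\end{proof}

\end{document}
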